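# How far can "RYU" be beaten? A sharp limit on safe balls built from matrix–vector products in norm-regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much the "RYU" safe ball of Tran, Elvira, Dang and Herzet can be improved for norm-regularized least squares. We consider rules that know the loss and the regularizer but see the matrix only through matrix–vector products, provided these leave one primal and one dual direction unexplored. If $\varepsilon$ is the smallest relative duality gap over the spans of the queried vectors, no safe rule can divide the best squared RYU radius over these spans by more than
$$\log(1/\varepsilon)+\log\log(1/\varepsilon)+1+o(1).$$
This holds on every such instance, and explicit Lasso instances attain all three terms. Unless P = NP, no polynomial-time rule for the Lasso has a guarantee with a smaller leading constant.

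## 1. Introduction

### 1.1. Context and state of the art

We study the pair of problems
$$\min_{x\in\mathbb R^n}\ P(x)=f(Ax)+g(x),\tag{P}$$
$$\max_{u\in\mathbb R^m}\ D(u)=-f^*(-u)-g^*(A^\top u),\tag{D}$$
where $f$ is convex with $\alpha^{-1}$-Lipschitz gradient, $g$ is closed, proper and convex, and (P) has a minimizer. A region is *safe* if it is guaranteed to contain the solution $u^\star$ of (D). Screening methods use such regions to discard variables [3], so small regions are desirable.

Let $\mathrm{GAP}(x,u)=P(x)-D(u)$, and call $(x,u)$ feasible when this number is finite. The GAP ball [4, 8] has center $u$ and squared radius $2\,\mathrm{GAP}(x,u)/\alpha$. With $v=-\nabla f(Ax)$, Tran, Elvira, Dang and Herzet [11] proved that
$$\|u-v\|^2\le 2\,\mathrm{GAP}(x,u)/\alpha\tag{1}$$
and that the following *RYU ball* is safe:
$$\mathcal B_{\rm RYU}(x,u)=\{w:\ \|w-u\|^2+\|w-v\|^2\le 2\,\mathrm{GAP}(x,u)/\alpha\}.$$
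Its center is $(u+v)/2$ and its squared radius is
$$R(x,u)=\mathrm{GAP}(x,u)/\alpha-\|u-v\|^2/4.$$
They also showed that ten earlier balls are special cases or supersets of it.

This comparison leaves open whether some other construction could be much smaller. The closest results we know are the following.

- For $f=\frac12\|y-\cdot\|^2$ and a norm $g$, the dynamic Sasvi region [13], or Hölder dome [10], is the safe set
$$\{w:\ \langle w-u,w-y\rangle\le0,\ \ \langle w,Ax\rangle\le g(x)\}.\tag{2}$$
Yamada and Yamada [13] found the smallest ball containing (2), which is a RYU ball [11]. This does not show that the points of (2) are possible solutions.
- Antil [1] derives the analogous ball for a proximal problem and gives a one-dimensional example attaining its bound. This excludes a uniformly better constant, but not large gains on other instances.
- For non-quadratic losses, local curvature can reduce the radius [2].

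### 1.2. Contributions

Given the products with $A$ and $A^\top$ that a solver has computed, we compare two radii. The first, $r$, is the best RYU radius over the spans of the queried vectors. The second, $\rho$, is the smallest radius that *any* rule can certify from these products, with full knowledge of $f$ and $g$ and unlimited computation.

Our three main results concern norm-regularized least squares, when one primal and one dual direction remain unexplored.

1. On every instance, $r^2\le Q(\varepsilon)\rho^2$, where $\varepsilon$ is the best relative gap over the spans and
$$Q(\varepsilon)=\log(1/\varepsilon)+\log\log(1/\varepsilon)+1+o(1)\qquad(\varepsilon\to0).\tag{3}$$
The function $Q$ does not depend on the norm, the dimensions, the conditioning or the solver. The underlying bound is on a width, so it also covers domes and ellipsoids (Theorem 1).
2. There are Lasso instances with $r^2/\rho^2\ge Q(\varepsilon)-o(1)$. On them, the intersection of all available domes (2) is beaten by the same factor (Theorem 2).
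3. Unless P = NP, no polynomial-time rule for the Lasso improves the leading constant in (3) (Theorem 3).

| Relative gap $\varepsilon$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
|---|---|---|---|---|
| Upper bound on $r/\rho$ | 2.79 | 3.58 | 4.75 | 6.45 |

*Table 1. Values of $\sqrt{Q(\varepsilon)}$, rounded up.*

We add two complements. On a Lasso problem with a unique, strictly complementary solution, $r=\rho$ once the gap is small enough (Proposition 4). Under a local curvature assumption, a logarithmic bound with a larger constant extends to logistic regression and the Elastic Net (Proposition 5).

### 1.3. Paper organization

Section 2 fixes the notation and Section 3 defines the information available to a rule. Section 4 states the results. Appendix A recalls optimality conditions, and Appendices B and C contain the proofs.

## 2. Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,\dots$ for the canonical basis, and $a_j$ for the $j$th column of $A$. The conjugate and subdifferential of $g$ are $g^*$ and $\partial g$. We set $t_+=\max(t,0)$, and $\log$ is the natural logarithm. The *Lasso* is (P) with $f=\frac12\|y-\cdot\|^2$ and $g=\lambda\|\cdot\|_1$, $\lambda>0$.

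## 3. Optimization and information framework

Suppose that $Ax$ is known for all $x$ in a subspace $\mathcal X\subseteq\mathbb R^n$, and $A^\top u$ for all $u$ in a subspace $\mathcal U\subseteq\mathbb R^m$. These are the spans of the queried vectors. A matrix $A'$ is *consistent* if
$$A'x=Ax\quad(x\in\mathcal X),\qquad A'^\top u=A^\top u\quad(u\in\mathcal U).$$
Let $\mathcal D$ be the set of dual solutions obtained as $A'$ ranges over the consistent matrices, with $f$ and $g$ fixed.

A *safe rule* receives $f$, $g$, bases of $\mathcal X$ and $\mathcal U$, and their images. It must return a set containing the dual solution. Since it cannot distinguish consistent matrices, its output contains $\mathcal D$. This covers adaptive solvers, because a deterministic solver makes the same queries on every consistent matrix.

Let $\rho$ be the radius of the smallest ball containing $\mathcal D$. This is the local radius of information [12]; see [9] for the matrix–vector model. Over feasible pairs in $\mathcal X\times\mathcal U$, define
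$$r^2=\inf R(x,u),\qquad G=\inf\mathrm{GAP}(x,u),\qquad \varepsilon=G/P(0).$$
In all settings below, $G$ is attained at a pair $(\hat x,\hat u)$, and we put $\hat v=-\nabla f(A\hat x)$. We use $\varepsilon$ only when $G>0$. Then $0<\varepsilon\le1$, because $D(0)\ge0$ in these settings.

The RYU ball of a pair in $\mathcal X\times\mathcal U$ is the same for all consistent matrices, so it contains $\mathcal D$. Hence
$$\rho^2\le r^2\le G/\alpha.\tag{4}$$

Except in Proposition 5, we make two assumptions.

> **(H1)** $f=\frac12\|y-\cdot\|^2$ and $g$ is a norm.
>
> **(H2)** $\mathcal X\ne\mathbb R^n$ and $\mathcal W:=\mathbb Ry+A\mathcal X+\mathcal U\ne\mathbb R^m$.

Hypothesis (H1) includes the Lasso, the group Lasso, SLOPE and nuclear-norm regression. Hypothesis (H2) holds whenever at most $\min(m-2,n-1)$ products have been computed.

Under (H1) we have $\alpha=1$, and expanding the squares gives
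$$\begin{aligned}R(x,u)&=g(x)-\langle u,Ax\rangle+\tfrac14\|y-Ax-u\|^2\\&=g(x)+\tfrac14\|Ax-u\|^2-\tfrac12\langle y,Ax+u\rangle+\tfrac14\|y\|^2,\end{aligned}\tag{5}$$
$$\mathcal B_{\rm RYU}(x,u)=\{w:\ \langle w-u,w-y\rangle+\langle w,Ax\rangle\le g(x)\}.\tag{6}$$
By (5), finding the best RYU ball is a convex problem that needs no further product. Its minimum is attained, since $R\ge\mathrm{GAP}/2$ by (1). By (6), each RYU ball contains the corresponding dome (2).

## 4. The limits of the RYU framework

For $0<\varepsilon\le1$, let $Q(\varepsilon)$ be the solution $Q\ge1$ of
$$Q-\log Q=1+2\log\big(\varepsilon^{-1/2}+\tfrac12\big).$$
The function $Q$ is decreasing. As $\varepsilon\to0$ we have $Q\sim\log(1/\varepsilon)$, and substituting this into $\log Q$ gives (3).

**Theorem 1 (Lower bound on every instance).** *Assume (H1)–(H2) and $G>0$. For every unit vector $e\perp\mathcal W$, the half-width*
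$$\omega=\tfrac12\sup_{w,w'\in\mathcal D}\langle e,w-w'\rangle$$
*satisfies $\omega^2\ge G/Q(\varepsilon)$. In particular,*
$$\rho^2\le r^2\le Q(\varepsilon)\,\rho^2.$$

The proof is in Appendix B.1. It bounds $G$ by the area under a decreasing curve, and shows that every rectangle under this curve has area at most $\omega^2$. The comparison of an area with its largest rectangle is classical. In one dimension it relates the Fenchel–Young gap to the gap of the Fitzpatrick function [5]. In auction theory it gives the logarithmic loss of a single price [6]. What we add is that each rectangle can be realized by consistent matrices.

Theorem 1 concerns rules with no other information on $A$. A rule that also uses column norms to build its region is not covered instance by instance. A worst-case version does survive. If $A'$ is consistent, so is $(I-2ee^\top)A'$, which has the same Gram matrix and the reflected dual solution. Thus, even for a rule given the Gram matrix, the supremum of its radius over consistent matrices is at least $\omega$.

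### 4.1. Instances on which RYU is beaten

**Theorem 2 (The bound is sharp).** *For every sufficiently small $\varepsilon_0>0$, there is a Lasso instance satisfying (H2), with a rank-one matrix and $O(\log^3(1/\varepsilon_0))$ products, such that $\varepsilon\ge\varepsilon_0$ and*
$$r^2/\rho^2\ge Q(\varepsilon_0)-o(1)\qquad(\varepsilon_0\to0).$$
*The inequality remains true if $r$ is replaced by half the diameter of the intersection of the domes (2) over all feasible pairs in $\mathcal X\times\mathcal U$.*

The construction is in Appendix C.1. It allows arbitrarily large $m$ and $n$, and the smaller safe ball is explicit. Together, Theorems 1 and 2 show that the supremum of $r^2/\rho^2$ over instances satisfying (H1)–(H2) with $\varepsilon\ge\varepsilon_0$ equals
$$\log(1/\varepsilon_0)+\log\log(1/\varepsilon_0)+1+o(1).$$

### 4.2. Polynomial-time rules

For a Lasso instance with rational data, minimizing (5) is a convex quadratic program and can be done in polynomial time [7]. By Theorem 1, for every $a>1$ there is a constant $C$ such that this rule has squared radius at most $(C+a\log(1/\varepsilon))\rho^2$. The threshold $a=1$ cannot be lowered.

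**Theorem 3 (Optimality of the leading constant).** *Let $0\le a<1$ and $C\ge0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time safe rule returns a ball of squared radius at most*
$$\big(C+a\log(1/\varepsilon)\big)\rho^2$$
*on every rational Lasso instance satisfying (H2) and $G>0$.*

The proof, a reduction from 3-SAT, is in Appendix C.2.

### 4.3. Nondegenerate Lasso problems

The instances of Theorem 2 change with $\varepsilon_0$. On a fixed nondegenerate Lasso problem, the possible gain eventually disappears.

**Proposition 4 (Exact optimality near the solution).** *Suppose that a Lasso problem has a unique solution $x^\star$, and that $|\langle a_j,u^\star\rangle|<\lambda$ whenever $x_j^\star=0$. There is $G_0>0$, depending only on $(A,y,\lambda)$, such that $r=\rho$ for all $(\mathcal X,\mathcal U)$ satisfying (H2) and $G\le G_0$.*

See Appendix C.3 for the proof.

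### 4.4. Other losses and regularizers

**Proposition 5.** *Let $f\ge0$ be convex with $\alpha^{-1}$-Lipschitz gradient. Let $g$ be real-valued, convex, even and coercive, with $g(0)=0$. Assume $G>0$, $\mathcal X\ne\mathbb R^n$ and $\dim\mathcal X+\dim\mathcal U\le m-4$. Suppose that $f^*$ is differentiable on a neighborhood of $-\mathcal B_{\rm RYU}(\hat x,\hat u)$, and that its gradient is $\kappa\alpha$-Lipschitz on this ball, with $\kappa\ge1$. Then*
$$r^2\le4\kappa^2\big\lceil\log_2(24\kappa/\varepsilon)\big\rceil\,\rho^2.$$

For the Elastic Net, $\kappa=1$. For the logistic loss, if $\mathcal B_{\rm RYU}(\hat x,\hat u)\subset(0,1)^m$, one can take for $\kappa$ the maximum of $1/(4w_i(1-w_i))$ over all $i$ and all $w$ in the ball. We do not claim that this bound is sharp. It is proved in Appendix B.2.

## 5. Conclusion

For norm-regularized least squares under (H2), the best RYU radius can be beaten by a factor of order $\sqrt{\log(1/\varepsilon)}$ from the same products, and by no more. On the Lasso, its guarantee has the best leading constant achievable in polynomial time, unless P = NP. Larger gains in radius require more products or other information on the matrix. These results concern the size of safe regions and do not directly bound the number of discarded variables.

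## Appendix A. Convex analysis

Let $g$ be real-valued, convex and coercive, so that $g^*$ is continuous at $0$. Let $\varphi$ be convex and differentiable at the point considered. The subdifferential sum and chain rules give two facts.

**(A1)** A point $x$ minimizes $\varphi+g$ over $x+\mathcal X$ if and only if $p+\nabla\varphi(x)\in\mathcal X^\perp$ for some $p\in\partial g(x)$.

**(A2)** If $u$ minimizes $\varphi+g^*(A^\top\cdot)$ over $\mathcal U$, there is $\tilde x$ with $A^\top u\in\partial g(\tilde x)$ and $\nabla\varphi(u)+A\tilde x\in\mathcal U^\perp$.

Under (H1) we also use the following standard facts.

- If $p\in\partial g(x)$, then $\langle p,x\rangle=g(x)$ and $|\langle p,x'\rangle|\le g(x')$ for all $x'$.
- On its domain, $D(u)=\frac12\|y\|^2-\frac12\|y-u\|^2$.
- A pair $(x,w)$ is optimal if and only if $w=y-Ax$ and $A^\top w\in\partial g(x)$.

## Appendix B. Proofs of the lower bounds

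### B.1. Proof of Theorem 1

Assume (H1)–(H2) and fix a unit vector $e\perp\mathcal W$. The corresponding half-width satisfies $\omega\le\rho$.

Call $(x,p,w)$ *admissible* if
$$p\in\partial g(x),\qquad p-A^\top w\in\mathcal X^\perp,\qquad y-w-Ax\in\mathcal U^\perp.$$
Its *slack* is $\sigma=\langle w,y-w\rangle-g(x)$.

**Lemma 6.** *If $(x,p,w)$ is admissible with zero slack, $x\notin\mathcal X$ and $w\notin\mathcal U$, then $w\in\mathcal D$.*

*Proof.* Put $d=y-w-Ax$ and $b=p-A^\top w$. Zero slack means that $\langle w,d\rangle=\langle b,x\rangle$; call this number $\nu$. Choose $x^\circ\in\mathcal X^\perp$ and $w^\circ\in\mathcal U^\perp$ with $\langle x^\circ,x\rangle=\langle w^\circ,w\rangle=1$. The matrix
$$A'=A+d\,x^{\circ\top}+w^\circ b^\top-\nu\,w^\circ x^{\circ\top}$$
is consistent and satisfies $A'x=y-w$ and $A'^\top w=p$. So $(x,w)$ is optimal for $A'$. ∎

**Lemma 7.** *Every admissible triple has slack $\sigma\le\omega^2$.*

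*Proof.* We may assume $\sigma>0$. Suppose first that $x\notin\mathcal X$. Set
$$t=\sqrt{\sigma+\langle w,e\rangle^2},\qquad w_\pm=w-\langle w,e\rangle e\pm te.$$
Since $e\in\mathcal U^\perp$ and $A^\top e\in\mathcal X^\perp$, both triples $(x,p,w_\pm)$ are admissible. Since $e\perp y$, their slack is zero. Also $w_\pm\notin\mathcal U$, because $t>0$. Lemma 6 gives $w_\pm\in\mathcal D$, so $\omega^2\ge t^2\ge\sigma$.

Now suppose that $x\in\mathcal X$. Put $d=y-w-Ax$ and $J=\frac12\|y-d-A\,\cdot\|^2+g$. By (A1), $x$ minimizes $J$ over $\mathcal X$.

Fix $b\notin\mathcal X$. For $i\ge1$, let $x_i$ minimize $J$ over $b/i+\mathcal X$, and put $w_i=y-d-Ax_i$. By (A1), $(x_i,p_i,w_i)$ is admissible for some $p_i$. Its slack is at most $\omega^2$ by the first case.

Since $J(x_i)\le J(x+b/i)$, a subsequence of $(x_i)$ converges to a minimizer $x'$ of $J$ over $\mathcal X$. Strict convexity of the squared norm gives $Ax'=Ax$, and hence $g(x')=g(x)$. The slacks therefore converge to $\sigma$ along this subsequence. ∎

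For $\xi\in\mathbb R^n$ and $d\in\mathcal U^\perp$, define the convex function
$$h(s)=\min_{x\in s\xi+\mathcal X}\ \tfrac12\|y-sd-Ax\|^2+g(x).$$
Let $x_s$ be a minimizer and $w_s=y-sd-Ax_s$. By (A1), there is $p_s$ such that $(x_s,p_s,w_s)$ is admissible. Put
$$k_s=\langle w_s,d+A\xi\rangle-\langle p_s,\xi\rangle.$$

**Lemma 8.** *We have $-k_s\in\partial h(s)$ and $sk_s\le\omega^2$. Consequently,*
$$h(s)-h(1)\le\omega^2\log(1/s)\qquad(0<s\le1).$$

*Proof.* Let $x'\in s'\xi+\mathcal X$. By convexity, the objective at $(s',x')$ is at least
$$h(s)-(s'-s)\langle w_s,d\rangle+\langle p_s-A^\top w_s,x'-x_s\rangle=h(s)-(s'-s)k_s.$$
This proves the first claim. The slack of $(x_s,p_s,w_s)$ is
$$s\langle w_s,d\rangle-\langle p_s-A^\top w_s,x_s\rangle=sk_s,$$
so Lemma 7 gives the second. Integrating $-h'(s)\le\omega^2/s$ gives the last. ∎

We now choose $\xi$ and $d$. By (A2) applied to $\hat u$, there is $\tilde x$ with
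$$A^\top\hat u\in\partial g(\tilde x),\qquad d:=y-\hat u-A\tilde x\in\mathcal U^\perp.$$
Then $g(\tilde x)=\langle\hat u,A\tilde x\rangle=\langle\hat u,y-\hat u\rangle$. With $\xi=\tilde x$, we obtain
$$h(0)=P(\hat x),\qquad h(1)\le\tfrac12\|\hat u\|^2+g(\tilde x)=D(\hat u).$$

At $s=0$ we have $w_0=\hat v$. Using $\langle z,z'\rangle\le\frac18\|z+2z'\|^2$ and then (1),
$$\begin{aligned}k_0&\le\langle\hat v,y-\hat u\rangle+g(\tilde x)=\langle\hat v+\hat u,y-\hat u\rangle\\&\le\tfrac18\|2y+\hat v-\hat u\|^2\le\tfrac18\big(2\|y\|+\sqrt{2G}\big)^2=:B.\end{aligned}$$
Since $P(0)=\|y\|^2/2$, we have $B=G(\varepsilon^{-1/2}+\frac12)^2$.

By Lemma 8, for all $s\in(0,1]$,
$$G\le[h(0)-h(s)]+[h(s)-h(1)]\le Bs+\omega^2\log(1/s).$$
This forces $\omega>0$. By (4), $\omega^2\le G\le B$, so we may take $s=\omega^2/B$. The number $t=G/\omega^2\ge1$ then satisfies
$$t-\log t\le1+\log(B/G).$$
Hence $t\le Q(\varepsilon)$. The bounds on $r$ follow from (4) and $\omega\le\rho$. ∎

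### B.2. Proof of Proposition 5

The ball $\mathcal B_{\rm RYU}(\hat x,\hat u)$ contains $\mathcal D$ and, by (1), the points $\hat u$ and $\hat v$. Put $\hat z=A\hat x=\nabla f^*(-\hat v)$ and $\tilde z=\nabla f^*(-\hat u)$.

*Step 1: a consistent matrix with a large primal gap.* By (A1) and (A2), there are $\hat p\in\partial g(\hat x)$ and $\tilde x$ with
$$\hat p-A^\top\hat v\in\mathcal X^\perp,\qquad A^\top\hat u\in\partial g(\tilde x),\qquad d:=\tilde z-A\tilde x\in\mathcal U^\perp.$$
The Fenchel–Young equalities give $f(\tilde z)+g(\tilde x)=D(\hat u)$.

Let $B=\langle\hat v,\tilde z\rangle-\langle\hat p,\tilde x\rangle$. As $g$ is even and nonnegative, the subgradient inequality at $-\tilde x$ gives
$$B\le g(\tilde x)+2\langle\hat v,\hat z\rangle+\|\hat v\|\,\|\tilde z-\hat z\|.$$
Convexity, smoothness and nonnegativity of $f$ give $\langle\hat v,\hat z\rangle\le P(0)$ and $\|\hat v\|^2\le2P(0)/\alpha$. Also $g(\tilde x)\le P(0)$, and $\|\tilde z-\hat z\|\le\kappa\sqrt{2\alpha G}$ by (1). Thus $B\le5\kappa P(0)$.

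Move $\tilde x$ slightly, keeping $d$ fixed and updating $\tilde z=A\tilde x+d$ and $B$, so that
$$\tilde x\notin\mathcal X,\qquad f(\tilde z)+g(\tilde x)\le P(\hat x)-\tfrac34G,\qquad B\le6\kappa P(0).$$
Choose $x^\circ\in\mathcal X^\perp$ with $\langle x^\circ,\tilde x\rangle=1$. Let $\Pi$ be the orthogonal projector onto $\mathcal V=A\mathcal X+\mathcal U+\mathbb R\tilde z$. Then $A_0=\Pi(A+dx^{\circ\top})$ is consistent and $A_0\tilde x=\tilde z$. Let $P_0$ be its primal objective.

*Step 2: a scale at which the objective drops.* The vector $b=\hat p-A_0^\top\hat v$ lies in $\mathcal X^\perp\cap\partial P_0(\hat x)$, so $P_0(x)\ge P(\hat x)+\langle b,x\rangle$ for all $x$. Since $\langle b,\tilde x\rangle=-B$, we get $B>0$.

Put $\ell=-b/B$ and $\pi(s)=\min\{P_0(x):\langle\ell,x\rangle=s\}$. Then
$$\pi(s)\ge P(\hat x)-Bs,\qquad \pi(1)\le P(\hat x)-\tfrac34G.$$
With $N=\lceil\log_2(24\kappa/\varepsilon)\rceil$, this gives $\pi(2^{-N})-\pi(1)\ge G/2$. So some dyadic $s>0$ satisfies
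$$\pi(s/2)-\pi(s)\ge G/(2N).$$
Let $x_1$ and $x_2$ attain $\pi(s/2)$ and $\pi(s)$.

*Step 3: two distant solutions.* By the dimension assumption, there is a unit vector $e$ orthogonal to $\mathcal V$, $\nabla f(A_0x_1)$ and $\nabla f(A_0x_2)$. Take $t>0$ with $t^2s^2<\alpha G/N$. The matrices $A_\pm=A_0\pm te\ell^\top$ are consistent. Let $P_\pm$ be their primal objectives.

On the hyperplane $\langle\ell,x\rangle=s/2$, convexity of $f$ and optimality of $x_1$ give
$$P_\pm(x)\ge f(A_0x_1)+\langle\nabla f(A_0x_1),A_0(x-x_1)\rangle+g(x)\ge\pi(s/2).$$
Smoothness gives $P_\pm(x_2)\le\pi(s)+t^2s^2/(2\alpha)<\pi(s/2)$. By convexity, minimizers $x_\pm$ of $P_\pm$ therefore satisfy $\langle\ell,x_\pm\rangle>s/2$. Hence
$$\langle e,A_+x_+-A_-x_-\rangle\ge ts.$$
The dual solutions $w_\pm\in\mathcal D$ satisfy $A_\pm x_\pm=\nabla f^*(-w_\pm)$, so $2\rho\ge ts/(\kappa\alpha)$. Letting $t^2s^2$ increase to $\alpha G/N$ gives $G/\alpha\le4\kappa^2N\rho^2$. We conclude with (4). ∎

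## Appendix C. Proofs related to the Lasso

### C.1. Proof of Theorem 2

*The instance.* Let $k\ge1$ and $0<\gamma<1$. Put
$$\theta=\gamma^{1/k},\qquad\Delta=\gamma\big(1+k(1-\theta)\big),$$
and assume $\Delta<\frac12$. Define
$$\beta_j=\theta^j,\quad c_j=\tfrac12+j(1-\theta)\gamma\quad(0\le j\le k),\qquad\beta_{k+1}=0,\quad c_{k+1}=\tfrac12+\Delta.$$
Take any $m\ge2$ and $n\ge k+2$, and number the columns from $0$. Let $y=e_1$ and $\lambda=1$. Let $a_j=e_1/c_j$ for $j\le k+1$, and let the other columns be zero. Finally, set
$$\mathcal U=\mathbb Re_1,\qquad\mathcal X=\Big\{x:\ x_j=0\text{ for }j>k+1,\ \ \sum_j\beta_jx_j/c_j=0\Big\}.$$
All sums in this proof run over $0\le j\le k+1$. Hypothesis (H2) holds, and $k+2$ products are used.

*A small safe ball.* Let $A'$ be consistent. Its first $k+2$ columns have the form $(1,-\beta_jb)/c_j$ for some $b\in\mathbb R^{m-1}$. The other columns have first entry zero.

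Let $x$ and $w=(w_1,w')$ be primal and dual solutions for $A'$. Put $p=A'^\top w$, $\mu=\langle b,w'\rangle$ and $t_j=x_j/c_j$. Then
$$c_jp_j=w_1-\beta_j\mu,\qquad\sum_jt_j=1-w_1.$$
The point $e_1/2$ is dual feasible, so $\|y-w\|\le\frac12$. Together with $p_{k+1}\le1$, this gives $\frac12\le w_1\le\frac12+\Delta$.

We claim that $t_j\beta_j\mu\le\gamma t_j$ for every $j\le k+1$.

- If $t_j<0$, then $p_j=-1$, so $\beta_j\mu=w_1+c_j\ge1>\gamma$.
- If $t_j>0$ and $j\le k$, then $p_j=1$ and $p_{j+1}\le1$. Hence $(\beta_j-\beta_{j+1})\mu\le c_{j+1}-c_j$, which says that $\beta_j\mu\le\gamma$.
- If $t_j=0$, or if $t_j>0$ and $j=k+1$, the claim is immediate.

It follows that
$$w_1(1-w_1)-\|w'\|^2=\langle w,y-w\rangle=\|x\|_1\ge\sum_jp_jx_j\ge(w_1-\gamma)(1-w_1).$$
So $\|w'\|^2\le\gamma/2$. The ball with center $\frac{1+\Delta}2e_1$ and squared radius $\gamma/2+\Delta^2/4$ therefore contains $\mathcal D$, and
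$$\rho^2\le\gamma/2+\Delta^2/4.\tag{7}$$

*Two points in every dome.* Let $w_\pm=c_{k+1}e_1\pm te_2$ with $t^2=\Delta(\frac12-\Delta)$. A feasible $u\in\mathcal U$ has the form $\nu e_1$ with $\nu\le\frac12$. Thus
$$\langle w_\pm-u,w_\pm-y\rangle=t^2-(c_{k+1}-\nu)(\tfrac12-\Delta)\le0.$$
For $j\le k$, Bernoulli's inequality and $1/\theta\ge2-\theta$ give
$$c_{k+1}-c_j=\gamma\big(1+(k-j)(1-\theta)\big)\le\gamma\theta^{j-k}=\beta_j.$$
Also $c_{k+1}-\beta_j\ge-\frac12$. Hence $|c_{k+1}-\beta_j|\le c_j$ for all $j\le k+1$. For $x\in\mathcal X$ we obtain
$$\langle w_\pm,Ax\rangle=\sum_j\frac{c_{k+1}-\beta_j}{c_j}\,x_j\le\|x\|_1.$$
Both points thus lie in every available dome, and in every available RYU ball by (6). Therefore
$$G\ge r^2\ge t^2=\Delta(\tfrac12-\Delta).\tag{8}$$

*Choice of parameters.* Let $L=\log(1/\varepsilon_0)$, $\gamma=\varepsilon_0/L$ and $k=\lceil L^3\rceil$. Then
$$\Delta/\gamma=1+k\big(1-\exp(-(L+\log L)/k)\big)=1+L+\log L-o(1).$$
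For small $\varepsilon_0$ we have $\Delta<\frac12$ and $\varepsilon=2G\ge\Delta(1-2\Delta)\ge\gamma L=\varepsilon_0$. By (7) and (8),
$$\frac{r^2}{\rho^2}\ge\frac{t^2}{\rho^2}\ge\frac{\Delta(1-2\Delta)}{\gamma+\Delta^2/2}=1+L+\log L-o(1).$$
Comparing with (3) proves both claims. ∎

### C.2. Proof of Theorem 3

Fix a rational $\theta\in(0,1)$ such that
$$\frac{a\log(1/\theta)}{1-\theta^2}<\frac{1-\theta}{2\log(1/\theta)}.\tag{9}$$
This is possible because the two sides tend to $a/2$ and $1/2$ as $\theta\to1$.

Consider a formula with $N$ variables and $q$ clauses. Each clause has one to three literals, on distinct variables. Put
$$k=N+q,\qquad\eta=\frac1{4N+2q+1},\qquad\gamma=\frac{(1-\theta)\theta^k\eta}k.$$
Asymptotic notation refers to $k\to\infty$. Note that $k^2\gamma\to0$ and $\log(1/\gamma)\sim k\log(1/\theta)$.

*Step 1: the instance.* Let $\zeta=(\tau,s,\xi,\mu)\in\mathbb R\times\mathbb R\times\mathbb R^{2N}\times\mathbb R^N$. The entries of $\xi$ are indexed by the literals and those of $\mu$ by the variables. Write $i(\ell)$ for the variable of the literal $\ell$. Define
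$$\delta=\sum_i\mu_i,\qquad\psi_j=s+(\theta^{-j}-1)\delta\quad(0\le j<k).$$
The *penalty forms* are
$$-s;\qquad-\xi_\ell\ \text{ and }\ \mu_{i(\ell)}-\xi_\ell\ \text{ for each literal }\ell;\qquad s-\sum_{\ell\in\Gamma}\xi_\ell\ \text{ for each clause }\Gamma.$$
Let $V$ be the sum of their positive parts.

Let $L_1,\dots,L_{n-1}$ list the forms $\frac\gamma2(\tau-\psi_j)$ and the penalty forms multiplied by $\frac\eta2$. Put $L_n=\frac\tau2+\sum_{i<n}L_i$ and $K\zeta=(L_1,\dots,L_n)$. The matrix $K$ is injective, and
$$\|K\zeta\|_1=\tfrac\tau2+2(-L_n)_++\gamma\sum_j(\tau-\psi_j)_++\eta V.$$

To $x\in\mathbb R^n$ we attach the coordinates $\zeta(x)=(K^\top K)^{-1}K^\top x$ and the residual $Tx=\frac n\gamma\big(x-K\zeta(x)\big)$. The Lasso instance has $m=n+2$, $y=e_1$, $\lambda=1$ and
$$Ax=(\tau(x),Tx,0),\qquad\mathcal U=\mathbb R^{n+1}\times\{0\},\qquad\mathcal X=\{x:\ s(x)=0,\ \xi(x)=0\}.$$
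It is rational, computable in polynomial time, and satisfies (H2).

The consistent matrices are obtained by replacing the last entry of $Ax$ by an arbitrary linear form $\phi=\phi(s,\xi)$. Let $P'$ be the primal objective of such a matrix. Then
$$P'(K\zeta)=\tfrac38+\tfrac12(\tau-\tfrac12)^2+\tfrac12\phi^2+2(-L_n)_++\gamma\sum_j(\tau-\psi_j)_++\eta V.\tag{10}$$
Since $\|x-K\zeta(x)\|_1\le\gamma\|Tx\|$, we also have
$$P'(x)\ge P'(K\zeta(x))+\tfrac12\|Tx\|^2-\gamma\|Tx\|\ge P'(K\zeta(x))-\tfrac12\gamma^2.\tag{11}$$

*Step 2: two estimates.* Let $H(s,\xi)$ be the minimum of $P$ over all $x$ with coordinates $(s,\xi)$.

**(i)** Suppose that $\xi\in\{0,\frac12\}^{2N}$ and that every clause contains a literal with $\xi_\ell=\frac12$. Then $H(\frac12,\xi)\le\frac38$.

Indeed, take $\tau=\frac12$ and $\mu=0$. Then $V=0$ and $\psi_j=\tau$. The penalty forms sum to at least $-1/(2\eta)$, so $L_n\ge0$. Now apply (10) with $\phi=0$.

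**(ii)** Suppose that every variable has a literal with $\xi_\ell=0$. Then $H(s,\xi)\ge\frac38+\gamma k(\frac12-s)-\gamma^2k^2$.

Indeed, $\delta\le V$, so $\psi_j\le s+\theta^{-k}V$. As $\gamma k\theta^{-k}\le\eta$, the last two terms of (10) sum to at least $\gamma k(\tau-s)$. Minimize over $\tau$ and use (11).

For every formula, weak duality and these estimates give
$$G\ge H(0,0)-H(\tfrac12,\tfrac12\mathbf 1)\ge\gamma k/2-\gamma^2k^2.$$
Thus $\varepsilon\ge\gamma$ for large $k$.

*Step 3: satisfiable formulas.* Given a satisfying assignment, set $\xi_\ell=\frac12$ on true literals and $\xi_\ell=0$ on false ones. Apply Lemma 8 with $d=0$ and direction $K(0,\frac12,\xi,0)$. With (i) and (ii), it gives
$$\rho^2\log(1/\theta)\ge H(\tfrac\theta2,\theta\xi)-H(\tfrac12,\xi)\ge\gamma k\Big(\frac{1-\theta}2-o(1)\Big).\tag{12}$$

*Step 4: unsatisfiable formulas.* Let $x$ minimize $P'$ and put $\zeta=\zeta(x)$. The dual solution is $w=(1-\tau,-Tx,-\phi)$. We bound its three blocks.

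By (11) and optimality, $\|Tx\|\le2\gamma$.

Moving $x$ along $K(1,0,0,0)$ changes only the first entry of $A'x$. This direction has $\ell_1$ norm $\frac12+k\gamma$, so optimality gives $1-\tau\le\frac12+k\gamma$. On the other hand, (10), (11) and strong duality give
$$\tfrac38-\tfrac12\gamma^2\le\tfrac12-\tfrac12\|y-w\|^2\le\tfrac12-\tfrac12\tau^2.$$
Hence $|\tau-\frac12|\le k\gamma$. In particular, $\tau>0$ for large $k$.

It remains to bound $\phi$. For each variable, declare false a literal with the smaller value of $\xi_\ell$. If $\mu_i$ is below that value, raise it to that value. Call the resulting point $\zeta'$.

This operation leaves $V$ unchanged and does not decrease any $\psi_j$. It does not decrease $L_n$ either, since the coefficient of $\mu_i$ in $L_n$ is $\eta-\frac\gamma2\sum_j(\theta^{-j}-1)\ge0$. So $P'(K\zeta')\le P'(K\zeta)$. From now on, $\delta$, $\psi_j$ and $V$ are evaluated at $\zeta'$.

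Some clause $\Gamma$ contains only false literals. Therefore
$$s\le\Big(s-\sum_{\ell\in\Gamma}\xi_\ell\Big)_++\sum_\ell(-\xi_\ell)_++\sum_{\ell\text{ false}}\xi_\ell\le V+\delta.$$
It follows that
$$\theta\psi_{j+1}=\psi_j+(1-\theta)(\delta-s)\ge\psi_j-V,\qquad\theta\psi_0=\theta s\ge-V.$$
Summing over $j$,
$$\sum_j(\tau-\theta\psi_j)_+\le\tau+kV+\sum_j(\tau-\psi_j)_+.$$

Let $\zeta''$ be obtained from $\zeta'$ by multiplying all coordinates except $\tau$ by $\theta$. As $\tau>0$, we have $L_n(\zeta'')\ge\theta L_n(\zeta')$, so $(-L_n)_+$ does not increase. Since $\gamma k\le(1-\theta)\eta$, formula (10) gives
$$P'(K\zeta'')\le P'(K\zeta')+\gamma\tau-\tfrac12(1-\theta^2)\phi^2.$$
By optimality of $x$ and (11), we also have $P'(K\zeta'')\ge P'(K\zeta')-\gamma^2/2$. Hence
$$(1-\theta^2)\phi^2\le2\gamma\tau+\gamma^2=(1+o(1))\gamma.$$

The three bounds are uniform over consistent matrices. Using the center $e_1/2$, we obtain
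$$\rho^2\le(1+o(1))\frac\gamma{1-\theta^2}.\tag{13}$$

*Step 5: conclusion.* Suppose that a rule as in the theorem exists. Run it on this instance and divide its squared radius by $\gamma k$.

If the formula is satisfiable, safeness and (12) show that the result is at least the right-hand side of (9), up to $o(1)$. If it is unsatisfiable, the assumed guarantee, (13) and $\varepsilon\ge\gamma$ show that the result is at most the left-hand side of (9), up to $o(1)$.

A fixed rational threshold therefore decides all sufficiently large 3-SAT instances in polynomial time. Hence P = NP. ∎

### C.3. Proof of Proposition 4

Both solutions are unique, so feasible pairs whose gap tends to zero converge to $(x^\star,u^\star)$. By strict complementarity, there is $G_0>0$ such that every feasible pair with $\mathrm{GAP}(x,u)\le2G_0$ satisfies
$$|\langle a_j,u\rangle|=\lambda\ \Longrightarrow\ x_j\langle a_j,u\rangle>0.\tag{14}$$
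Let $(\bar x,\bar u)$ attain $r^2$. Its gap is at most $2r^2\le2G$, so it satisfies (14) when $G\le G_0$.

Let $c=\frac12(y-A\bar x+\bar u)$. The gradients of the smooth part of (5) with respect to $x$ and $u$ are $-A^\top c$ and $c-y$. By (A1) and (A2), there are $p\in\partial g(\bar x)$ and $\tilde x$ with
$$p-A^\top c\in\mathcal X^\perp,\qquad A^\top\bar u\in\partial g(\tilde x),\qquad y-c-A\tilde x\in\mathcal U^\perp.$$

If $\tilde x_j\ne0$, then $\langle a_j,\bar u\rangle=\lambda\operatorname{sign}\tilde x_j$. By (14), $\bar x_j$ has the same sign, so $p_j=\lambda\operatorname{sign}\tilde x_j$. Thus $p\in\partial g(\tilde x)$, and $(\tilde x,p,c)$ is admissible.

Since $g(\tilde x)=\langle\bar u,y-c\rangle$, the slack of this triple is $\langle c-\bar u,y-c\rangle$. Since $g(\bar x)=\langle p,\bar x\rangle=\langle c,A\bar x\rangle$, formula (5) gives
$$r^2=\langle c-\bar u,A\bar x\rangle+\|c-\bar u\|^2=\langle c-\bar u,y-c\rangle.$$
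Lemma 7 yields $r^2\le\rho^2$, and (4) gives the reverse inequality. ∎
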